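\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Lh}{\hat{\mathcal L}}
\newcommand{\Net}{\mathcal N}
\newcommand{\Res}{\mathcal R}
\newcommand{\pa}{\partial}
\newcommand{\hh}{\mathsf h}

\title[Sampling error of Inf-Sup networks]{Upper and lower bounds for the sampling error of Inf-Sup networks for the Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Inf-Sup networks solve a boundary value problem through a game between a trial network and a multiplier network. Huo and Liu bounded their squared $H^{1/2}$ error by the sampled duality gap, an approximation error, and a Monte Carlo term of order $N^{-1/2}+N_b^{-1/2}$, where $N$ and $N_b$ count the interior and boundary samples. We determine how far the last term can be improved for the Dirichlet problem for the Poisson equation in dimension $d\ge4$. The solution and the trial network are assumed bounded in $C^s$, $s\ge3$, and the multiplier in $C^{s-2}$. For $\tanh$ networks with two hidden layers and $P$ nonzero parameters of polynomial size, the term can be replaced, up to logarithms, by
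\[
N^{-\frac{2(s-2)}d}\min\{1,P/N\}^{1+\frac3d}+N_b^{-\frac{2s}{d-1}}\min\{1,P/N_b\}.
\]
Thus the rate due to smoothness and the rate due to network size multiply. On the unit ball, for $P\ge\log^4(N+N_b)$, explicit networks show that this is optimal up to logarithms, wherever the samples are placed. We obtain the exact orders for networks independent of the sample and for networks of unrestricted size. In particular, if $d>4(s-2)$, the sampled game has exact saddle points with bounded norms whose squared error is not $O(N^{-1/2}+N_b^{-1/2})$.
\end{abstract}
\maketitle

\section{Introduction}

Neural solvers for partial differential equations replace a mesh by a cloud of random points, which makes them attractive in high dimensions. Physics-informed neural networks (PINNs) \cite{RPK} minimize the residual at these points. Weak adversarial networks \cite{ZBYZ} test it against a second network. In both cases an error estimate has to account for what the network does between the points, and this part of the estimate decides how many points are needed.

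The Inf-SupNet of Huo and Liu \cite{HL} minimizes the boundary mismatch and imposes the equation through a Lagrange multiplier. For the Poisson equation with solution $u$, Theorem 3 of \cite{HL} states that the trial network $w$ and the multiplier network $v$ obtained by training satisfy
\begin{equation}\label{eq:HL}
\|w-u\|_{H^{1/2}(\Omega)}^2+\|v\|_{L^2(\Omega)}^2\le C\big(M^{-(s-2)}+N^{-1/2}+N_b^{-1/2}\big)+I_{GP}.
\end{equation}
We have suppressed Gaussian factors of order one. The networks have width of order $M^d$, and $I_{GP}$ is the duality gap of the sampled loss. The constant depends on the $W^{s,\infty}$ norms of $u$ and $w$ and on the $W^{s-2,\infty}$ norm of $v$.

This estimate has two pieces of information about $w$ at its disposal: $w$ is a network of limited size, and it has bounded derivatives. The exponent $1/2$ reflects neither. We ask for the smallest sampling term that these two pieces of information allow. For networks with $P$ nonzero parameters of polynomial size, the answer up to logarithms is
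\begin{align}
S_u(P)&=N^{-\frac{2(s-2)}d}\min\Big\{1,\frac PN\Big\}^{1+\frac3d}+N_b^{-\frac{2s}{d-1}}\min\Big\{1,\frac P{N_b}\Big\},\label{eq:Su}\\
S_v(P)&=N^{-\frac{2(s-2)}d}\min\Big\{1,\frac PN\Big\},\label{eq:Sv}
\end{align}
for the solution and the multiplier respectively. The reason is as follows. A residual that is small on the sample can be large only on a set of measure about $P/N$. Smoothness limits its height there to about $N^{-(s-2)/d}$. Its effect on the solution is greatest when it has one sign and the set is packed into a cube, and this produces the extra exponent $3/d$.

{\bf Contribution.} We consider the Dirichlet problem for the Poisson equation in dimension $d\ge4$, with $u,w$ bounded in $C^s$ and $v$ bounded in $C^{s-2}$.
\begin{itemize}
\item We prove the upper bounds \eqref{eq:Su} and \eqref{eq:Sv}, up to logarithms, on every smooth domain.
\item On the unit ball, for $P\ge\log^4(N+N_b)$, we construct $\tanh$ networks that attain these bounds up to logarithms. Their sampled residuals are smaller than any prescribed negative power of $N+N_b$.
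\item On every smooth domain we find the exact orders in two extreme cases. At a fixed confidence level they are given by $P=1$ for networks independent of the sample, and by $P=\infty$ for networks of unrestricted size.
\item We deduce that \eqref{eq:HL} cannot hold for all pairs with bounded norms when $d>4(s-2)$. This includes $d=5$, $s=3$.
\end{itemize}
The examples show what a small duality gap can certify. We do not claim that a particular training run produces them.

\subsection*{Related work} We compare these rates with three lines of research.

\subsection*{Error bounds from network size:} Chen and Liu \cite{CL} extend the error decomposition of \cite{HL} to other well-posed linear problems. For squared losses, localization \cite{BBM} gives a sampling term of order $P/N$ up to logarithms; see \cite{LCLYB} for PINNs. Certification from sampled residuals is studied in \cite{MFDL}. Grohs and Tr\"odler \cite{GT} prove stable sampling of $\tanh$ networks from a number of points linear in the number of parameters, on compact sets of regular parameters. Our parameters range over sets that grow with the sample.

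\subsection*{Error bounds from smoothness:} Sampling inequalities \cite{WR} bound a smooth function by its point values and the fill distance. For our residuals they give $N^{-2(s-2)/d}$ up to a logarithm. Related bounds for PINNs appear in \cite{SDK,BDPS}. Krieg and Sonnleitner \cite{KS} remove the logarithm for random points by adapting the scale to the local density, an idea that we use in Lemma \ref{lem:mesh}. Together with the previous approach, this gives the \emph{minimum} of $P/N$ and $N^{-2(s-2)/d}$. We obtain their \emph{product}, with the further factor $(P/N)^{3/d}$ when $P\le N$. To our knowledge this bound and its sharpness are new, also for PINNs.

\subsection*{Lower bounds:} Hiding bumps between sample points goes back to Bakhvalov \cite{Bak}. Lower bounds of this type are known for elliptic problems \cite{Hei,BDPS} and for classes of ReLU networks \cite{GV}. Langer \cite{Lan} studies the ill-posedness of sampled PINN losses. Theorem \ref{thm:lower}(ii) and (iii) adapt the classical argument. Part (i) needs more, since the bumps must be hidden from a second-order operator by an analytic network of prescribed size. We do not vary the norm: $H^{1/2}$ is the natural limit for an $L^2$ boundary loss \cite{MZ}.

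\subsection*{Organization} Section 2 fixes the setting and Section 3 states the results. The upper bounds are proved in Section 4 and the examples are built in Section 5. Section 6 lists what remains open. The appendix contains the network approximations.

\noindent\textbf{Notations.} We put $k=s-2$, $T=N+N_b$ and $\Lambda=\log T$. Positive constants $c,C$ may depend on $\Omega$, $s$, the norm bound $R$, and the fixed exponents $\kappa,A$ introduced below. They never depend on $N,N_b,P$ or the sample. The exponent $\gamma$ depends only on $d$ and $s$. A quantity is \emph{negligible} if it is $O(T^{-A})$ for every fixed $A$. For a cube $Q$, $2Q$ is the concentric cube of twice the side.

\section{Problem setting}

\subsection{The sampled Lagrangian}
Let $\Omega\subset\mathbb R^d$, $d\ge4$, be a bounded domain with smooth boundary. Let $s\ge3$ be an integer and $R\ge1$. We assume that the solution of
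\[
-\Delta u=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\pa\Omega
\]
satisfies $\|u\|_{C^s(\bar\Omega)}\le R$. A pair $(w,v)$ is \emph{admissible} if $\|w\|_{C^s(\bar\Omega)}\le R$ and $\|v\|_{C^k(\bar\Omega)}\le R$.

A \emph{sample} consists of points $x^1,\dots,x^N\in\Omega$ and $x_b^1,\dots,x_b^{N_b}\in\pa\Omega$. It is \emph{random} if the points are independent and uniformly distributed. Write
\[
(a,b)_N=\frac{|\Omega|}N\sum_{i}a(x^i)b(x^i),\qquad \|a\|_N^2=(a,a)_N,\qquad \|a\|_b^2=\frac{|\pa\Omega|}{N_b}\sum_j a(x_b^j)^2,
\]
and $r_w=-\Delta w-f$. The sampled Lagrangian of \cite{HL}, and its duality gap over two classes $\mathcal U,\mathcal V$, are
\[
\Lh(w,v)=\tfrac12\|w-g\|_b^2+(r_w,v)_N,\qquad
I_{GP}(w,v)=\sup_{q\in\mathcal V}\Lh(w,q)-\inf_{z\in\mathcal U}\Lh(z,v).
\]
We also use the sampled residual
\[
\Res(w,v)=\|r_w\|_N^2+\|w-g\|_b^2+\|v\|_N^2 .
\]
For $v=0$ this is the PINN loss.

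\subsection{Neural networks}
A \emph{network} is a function $h_3\circ\tanh\circ h_2\circ\tanh\circ h_1$ from $\mathbb R^d$ to $\mathbb R$, where the maps $h_i$ are affine. We denote by $\Net(P,B)$ the set of networks with at most $P$ nonzero weights and biases, all of absolute value at most $B$.

Networks of arbitrary width form a dense linear subspace of $C^s(\bar\Omega)$. Indeed, this is true with one hidden layer \cite[Theorem 4.1]{Pin}, and a second layer can be inserted using $\tanh(\varepsilon y)/\varepsilon\to y$.

\section{Theoretical results}

We first state the two bounds in terms of sampled values, and then pass to the duality gap.

\begin{theorem}\label{thm:upper}
Let the sample be random and $0<\delta\le1/2$. The inequalities
\[
\|w-u\|_{H^{1/2}(\Omega)}^2\le C\big(\Res(w,v)+E_u\big),\qquad
\|v\|_{L^2(\Omega)}^2\le C\big(\Res(w,v)+E_v\big)
\]
hold in each of the following cases.
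\begin{enumerate}
\item[(i)] Given $P\ge1$ and $\kappa>0$, they hold with probability at least $1-1/T$ for all admissible pairs of networks in $\Net(P,T^\kappa)$ simultaneously, with
\[
E_u=\Lambda^\gamma S_u(P),\qquad E_v=\Lambda^\gamma S_v(P).
\]
\item[(ii)] For one admissible pair that is independent of the sample, they hold with probability at least $1-\delta$, with
\begin{equation}\label{eq:fresh}
E_u=\Big(\frac{\log(1/\delta)}N\Big)^{\frac{2s+d-1}d}+\Big(\frac{\log(1/\delta)}{N_b}\Big)^{\frac{2s+d-1}{d-1}},\qquad
E_v=\Big(\frac{\log(1/\delta)}N\Big)^{1+\frac{2k}d}.
\end{equation}
\item[(iii)] With probability at least $1-\delta$ they hold for all admissible pairs simultaneously, with $E_u=S_u(\infty)/\delta$ and $E_v=S_v(\infty)/\delta$.
\end{enumerate}
\end{theorem}

For the lower bounds we take $f=g=0$, so that $u=0$, and put
\[
\mathcal M(w,v)=\max_i|\Delta w(x^i)|+\max_j|w(x_b^j)|+\max_i|v(x^i)|.
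\]

\begin{theorem}\label{thm:lower}
Let $f=g=0$.
\begin{enumerate}
\item[(i)] Let $\Omega$ be the unit ball and $A\ge1$. There is $\kappa=\kappa(A,d,s)$ with the following property. For all sufficiently large $T$, all $P\ge\Lambda^4$ and every sample, there is an admissible pair of networks in $\Net(P,T^\kappa)$ such that
\[
\mathcal M(w,v)\le T^{-A},\qquad \|w\|_{H^{1/2}(\Omega)}^2\ge\Lambda^{-\gamma}S_u(P),\qquad \|v\|_{L^2(\Omega)}^2\ge\Lambda^{-\gamma}S_v(P).
\]
\item[(ii)] Let $0<\delta\le1/2$ with $\log(1/\delta)\le\min\{N,N_b\}$, and let $\eta>0$. There is a fixed admissible pair of networks with $\|w\|_{H^{1/2}}^2\ge cE_u$ and $\|v\|_{L^2}^2\ge cE_v$, where $E_u,E_v$ are given by \eqref{eq:fresh}, such that $\mathcal M(w,v)\le\eta$ with probability at least $\delta$ over a random sample.
\item[(iii)] For every sample there is an admissible pair of networks with $\mathcal M(w,v)=0$, $\|w\|_{H^{1/2}}^2\ge cS_u(\infty)$ and $\|v\|_{L^2}^2\ge cS_v(\infty)$.
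\end{enumerate}
\end{theorem}

The next statement allows us to replace $\Res$ by $I_{GP}$. Part (a) applies to any classes. Part (b) applies when the weights may be large, as in \cite{HL}. In that case only the approximation of the boundary datum enters.

\begin{prop}\label{prop:gap}
Let $(w,v)\in\mathcal U\times\mathcal V$ be admissible.
\begin{enumerate}
\item[(a)] For $0<t\le1$, let $\tilde u$ solve $-\Delta\tilde u=f-tv$ in $\Omega$ with $\tilde u=g$ on $\pa\Omega$. For every sample, $\Res(w,v)\le 2t^{-1}I_{GP}(w,v)+t^{-2}I_A$, where
\[
I_A=\inf_{q\in\mathcal V}\|q-tr_w\|_N^2+\inf_{z\in\mathcal U}\big(\|\Delta(z-\tilde u)\|_N^2+\|z-g\|_b^2\big).
\]
\item[(b)] There are $P_0,\kappa_0$, depending only on $d$ and $s$, with the following property. Suppose that $\mathcal V\supset\Net(P_0,T^{\kappa_0})$ and $\mathcal U\supset w_0+\Net(P_0,T^{\kappa_0})$, where $\|w_0\|_{C^2(\bar\Omega)}\le R$. For large $T$, with probability at least $1-1/T$ over a random sample, all admissible pairs in $\mathcal U\times\mathcal V$ satisfy
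\[
\Res(w,v)\le C\big(I_{GP}(w,v)+\|w_0-g\|_b^2+T^{-s-1}\big).
\]
\end{enumerate}
\end{prop}

The last term is harmless, because $T^{-s-1}\le\min\{S_u(1),S_v(1)\}$. In the opposite direction, if $f=g=0$, the definitions give
\begin{equation}\label{eq:gapsmall}
I_{GP}(w,0)\le C\mathcal M\Big(\mathcal M+\sup_{q\in\mathcal V}\|q\|_{L^\infty}\Big),\qquad
I_{GP}(0,v)\le C\mathcal M\sup_{z\in\mathcal U}\|\Delta z\|_{L^\infty},
\end{equation}
where $\mathcal M=\mathcal M(w,v)$. So the examples of Theorem \ref{thm:lower}(i) have tiny gaps against polynomially bounded opponents. We record one setting in which both bounds apply to the same classes.

\begin{corollary}\label{cor:sharp}
Let $g=0$, $A\ge1$ and $\Lambda^4\le P\le T^2$. Let $\mathcal V=\Net(P,T^{\kappa_0})$ and $\mathcal U=\Net(P,T^\kappa)$, with $\kappa$ sufficiently large in terms of $A,d,s$. For large $T$, with probability at least $1-2/T$, every admissible pair in $\mathcal U\times\mathcal V$ satisfies
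\[
\|w-u\|_{H^{1/2}(\Omega)}^2\le C\big(I_{GP}(w,v)+\Lambda^\gamma S_u(P)\big).
\]
If $\Omega$ is the unit ball and $f=0$, then for every sample some admissible pair in $\mathcal U\times\mathcal V$ has $I_{GP}\le T^{-A}$ and $\|w-u\|_{H^{1/2}}^2\ge\Lambda^{-\gamma}S_u(P)$.
\end{corollary}

\begin{proof}
The upper bound combines Theorem \ref{thm:upper}(i) with Proposition \ref{prop:gap}(b) for $w_0=0$. Every $q\in\mathcal V$ is bounded by $T^{\kappa_0+2}$. Apply Theorem \ref{thm:lower}(i) with exponent $A+\kappa_0+3$, and use \eqref{eq:gapsmall} for the pair $(w,0)$.
\end{proof}

\begin{corollary}\label{cor:false}
Let $f=g=0$ and $N_b=N$. For every sample and all sufficiently large widths, $\Lh$ has an admissible saddle point among networks of that width, with $I_{GP}=0$ and $\|w-u\|_{H^{1/2}}^2\ge cN^{-2(s-2)/d}$. Hence, if $d>4(s-2)$, estimate \eqref{eq:HL} does not hold for all admissible pairs.
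\end{corollary}

\begin{proof}
The pair of Theorem \ref{thm:lower}(iii) satisfies $\Lh(w,q)=0\le\Lh(z,v)$ for all $q$ and $z$. Let $M\to\infty$ and then $N\to\infty$ in \eqref{eq:HL}.
\end{proof}

\begin{remark}
The proof of \eqref{eq:HL} applies the Monte Carlo estimate for a fixed integrand to $(w,v)$, although this pair may depend on the sample. Corollary \ref{cor:false} shows that the dependence matters. There is a simple remedy. Algorithm 1 of \cite{HL} draws a new batch at each iteration, and the current iterate is independent of the next batch. If the gap is evaluated on that batch before updating, Theorem \ref{thm:upper}(ii) applies. The sampling term is then $o(N^{-1}+N_b^{-1})$ for every $d\ge4$.
\end{remark}

\begin{remark}
Suppose that $2k<d$, that $N_b=N$, and that training finds admissible pairs in $\Net(P,T^\kappa)$ with $\Res=O(1/P)$. Choosing $P$ optimally in Theorem \ref{thm:upper}(i) gives a squared error of order $N^{-(d+2s-1)/(2d+3)}$, up to logarithms. This exponent exceeds both $1/2$ and $2k/d$, which are the exponents obtained from network size or smoothness alone.
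\end{remark}

\section{Error analysis}

\subsection{Error decomposition}
The approach of \cite{HL} compares the gap with continuous norms. We keep that comparison on the sample and leave all probabilistic estimates for the next subsection.

\subsubsection*{Proof of Proposition \ref{prop:gap}.}
(a) We use the test functions of \cite[Theorem 2]{HL}, scaled by $t$. For $q\in\mathcal V$ and $z\in\mathcal U$, Young's inequality gives
\begin{align*}
\Lh(w,q)&\ge\tfrac12\|w-g\|_b^2+\tfrac t2\|r_w\|_N^2-\tfrac1{2t}\|q-tr_w\|_N^2,\\
\Lh(z,v)&\le\tfrac12\|z-g\|_b^2-\tfrac t2\|v\|_N^2+\tfrac1{2t}\|\Delta(z-\tilde u)\|_N^2.
\end{align*}
Subtract, and optimize over $q$ and $z$.

(b) With probability at least $1-CT^{2-d}\ge1-1/T$, each $x^i$ is at distance at least $1/T$ from all other points of the sample. Let $G_i(x)=T\exp(-T^3|x-x^i|^2)$. Then $G_i(x^i)=T$ and $-\Delta G_i(x^i)=2dT^4$, while $G_i$ and $\Delta G_i$ are negligible at all other points of the sample. By Proposition \ref{prop:net}(a) in the appendix, some $\phi_i\in\Net(P_0,T^{\kappa_0})$ is within $T^{-s-1}$ of $G_i$ in $C^2(\bar\Omega)$.

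Choose $i$ to maximize $|r_w(x^i)|$. With the appropriate sign,
\[
\Lh(w,\pm\phi_i)\ge\tfrac12\|w-g\|_b^2+\tfrac12|\Omega|\max_l|r_w(x^l)|.
\]
Next choose $i$ to maximize $|v(x^i)|$. With the appropriate sign,
\[
\Lh(w_0\pm\phi_i,v)\le\|w_0-g\|_b^2+CT^{-2s-2}+|\Omega|\,(C-T^3)\max_l|v(x^l)|.
\]
Since $r_w$ and $v$ are bounded by $C$, the two maxima dominate $c\|r_w\|_N^2$ and $c\|v\|_N^2$. Subtracting the inequalities proves the claim. \qed

We also need a stability estimate that measures the residual in a norm weaker than $L^2$.

\begin{lemma}\label{lem:stab}
Let $p_*=2d/(d+3)$. Every $e\in C^3(\bar\Omega)$ satisfies
\[
\|e\|_{H^{1/2}(\Omega)}\le C\big(\|\Delta e\|_{L^{p_*}(\Omega)}+\|e\|_{L^2(\pa\Omega)}\big).
\]
\end{lemma}

\begin{proof}
Write $e=e_0+H$, with $H$ harmonic and $e_0=0$ on $\pa\Omega$. The bound $\|H\|_{H^{1/2}}\le C\|H\|_{L^2(\pa\Omega)}$ is classical; see \cite[Lemma 3]{HL}. Since $d\ge4$, we have $1<p_*<2$. Hence $\|e_0\|_{W^{2,p_*}}\le C\|\Delta e\|_{L^{p_*}}$ by \cite[Lemma 9.17]{GiT}. Finally, $W^{2,p_*}\subset H^{1/2}$ because $2-d/p_*=1/2-d/2$.
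\end{proof}

\subsection{Error bounds}
We treat the interior and the boundary together. Let $(X,D,n)$ be either $(\bar\Omega,d,N)$ or $(\pa\Omega,d-1,N_b)$. Let $\nu$ be the uniform probability measure on $X$, let $y_1,\dots,y_n$ be the random points in $X$, and put $|\phi|_n^2=n^{-1}\sum_i\phi(y_i)^2$. Throughout this subsection, $\phi$ is a function with $\|\phi\|_{C^m(X)}\le CR$, where $m\ge1$.

Cover $X$ by finitely many charts, each a smooth diffeomorphic image of $[0,1]^D$ contained in $X$. A \emph{cell} of side $h$ is the image of a dyadic cube of side $h$. Its measure is comparable to $h^D$.

\begin{lemma}\label{lem:peak}
There are a constant $C_1\ge\max|\phi|$ and an integer $j_0\ge1$, independent of $\phi$, with the following property. If $Q$ is a cell of side $h$ and $\max_Q|\phi|>C_1h^m$, then $|\phi|\ge\frac12\max_Q|\phi|$ on some cell $Q'\subset Q$ of side $2^{-j_0}h$.
\end{lemma}

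\begin{proof}
In the coordinates of the chart, the interpolation inequality on a cube gives
\[
h\max_Q|\nabla\phi|\le C\Big(\max_Q|\phi|+h^m\max_Q|D^m\phi|\Big)\le C\max_Q|\phi|.
\]
Choose $j_0$ large, and let $Q'$ contain a point where $|\phi|$ attains its maximum over $Q$.
\end{proof}

The next lemma limits the height of the part of $\phi$ that the sample does not see.

\begin{lemma}\label{lem:mesh}
There is a function $\hh:X\to(0,1]$, depending only on the sample, such that almost surely
\begin{equation}\label{eq:high}
\int_{\{|\phi|>C_1\hh^m\}}\phi^2\,d\nu\le C|\phi|_n^2\qquad\text{for all }\phi .
\end{equation}
Moreover, $\mathbb E\int\hh^{2m}d\nu\le Cn^{-2m/D}$, and $\max\hh\le C(\Lambda/n)^{1/D}$ with probability at least $1-1/(4T)$.
\end{lemma}

\begin{proof}
Call a cell $Q$ of side $h$ \emph{good} if each cell $Q'\subset Q$ of side $2^{-j_0}h$ contains at least $n\nu(Q')/2$ sample points. By Chernoff's inequality, $Q$ fails to be good with probability at most $Ce^{-cnh^D}$.

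In each chart, start from the whole cube and subdivide a cell whenever all its children are good. The process stops almost surely, since a good cell contains at least two distinct points. Every terminal cell has a child that is not good. It is itself good, unless it has side $1$. Let $\hh(x)$ be the largest side of a terminal cell containing $x$.

If $|\phi(x)|>C_1\hh(x)^m$, then $x$ lies in a terminal cell $Q$ of side $h<1$ with $\max_Q|\phi|>C_1h^m$. This cell is good, so Lemma \ref{lem:peak} gives
\[
\int_Q\phi^2\,d\nu\le\nu(Q)\max_Q\phi^2\le\frac Cn\sum_{y_i\in Q}\phi(y_i)^2 .
\]
Summing over these cells and over the charts proves \eqref{eq:high}.

For dyadic $h$ we have $\mathbb P(\hh(x)=h)\le Ce^{-cnh^D}$. A union bound over the cells gives $\mathbb P(\max\hh=h)\le Ch^{-D}e^{-cnh^D}$. Summation over $h$ proves the two remaining claims.
\end{proof}

The measure of the unseen part is limited by a truncation argument, in the spirit of the small-ball method \cite{Men}. For $0<\mu\le1$ define
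\[
t_\mu(\phi)=\inf\{t\ge0:\ \nu(|\phi|>t)\le\mu\}.
\]

\begin{lemma}\label{lem:trunc}
Fix $\phi$ and $\mu$, and let $t=t_\mu(\phi)$. Then $\nu(|\phi|>t)\le\mu$, and with probability at least $1-e^{-n\mu/8}$,
\begin{equation}\label{eq:low}
\int\min\{\phi^2,t^2\}\,d\nu\le2|\phi|_n^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from the definition, and \eqref{eq:low} is trivial if $t=0$. If $t>0$, then $\nu(|\phi|\ge t)\ge\mu$. Thus $\min\{\phi^2/t^2,1\}$ takes values in $[0,1]$ and has mean at least $\mu$. By Chernoff's inequality, its sample mean is below half its mean with probability at most $e^{-n\mu/8}$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:upper}.}
By Lemma \ref{lem:stab}, it suffices to bound $\|\phi\|_{L^p(X)}^2$ in the three cases
\[
(\phi,X,m,p)=(r_w,\bar\Omega,k,p_*),\qquad (w-u,\pa\Omega,s,2),\qquad (v,\bar\Omega,k,2).
\]
In each case $|\phi|_n^2\le C\Res(w,v)$. Note that $2/p_*=1+3/d$.

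(iii) By \eqref{eq:high}, $\|\phi\|_{L^2}^2\le C|\phi|_n^2+C\int\hh^{2m}d\nu$ for all $\phi$. Apply Markov's inequality to the last integral.

(ii) Let $\mu=8\log(3/\delta)/n$. We claim that, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:one}
\|\phi\|_{L^p}^2\le C\big(|\phi|_n^2+\mu^{2m/D+2/p}\big).
\end{equation}
The three instances of \eqref{eq:one} give \eqref{eq:fresh}. The claim is trivial if $\mu\ge c$. Otherwise, choose a dyadic $h\le C\mu^{1/D}$ such that every cell of side $2^{-j_0}h$ has measure greater than $\mu$. Let $t=t_\mu(\phi)$ and assume \eqref{eq:low}.

If $\max|\phi|>C_1h^m$, Lemma \ref{lem:peak} shows that $|\phi|\ge\frac12\max|\phi|$ on a set of measure greater than $\mu$. Then $\max|\phi|\le2t$, and \eqref{eq:low} gives $\int\phi^2d\nu\le8|\phi|_n^2$. If $\max|\phi|\le C_1h^m$, we use \eqref{eq:low} on $\{|\phi|\le t\}$. The rest of $X$ has measure at most $\mu$, so it contributes at most $Ch^{2m}\mu^{2/p}$. This proves \eqref{eq:one}.

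(i) Work on the event that $\max\hh\le C(\Lambda/n)^{1/D}$ for both choices of $X$. Suppose that $\phi$ satisfies \eqref{eq:low} for some $\mu$. Divide $X$ into the set where $|\phi|\le t$, the set where $|\phi|>\max\{t,C_1\hh^m\}$, and the rest. Use \eqref{eq:low} on the first set and \eqref{eq:high} on the second. The third has measure at most $\mu$, and $|\phi|\le C(\Lambda/n)^{m/D}$ on it. Therefore
\begin{equation}\label{eq:product}
\|\phi\|_{L^p}^2\le C\Big(|\phi|_n^2+(\Lambda/n)^{2m/D}\mu^{2/p}\Big).
\end{equation}
For $\mu=1$ we have $t=0$, so \eqref{eq:product} holds for all $\phi$. This settles the case $P\ge T$.

Let $P<T$. After deleting unused neurons, each hidden layer has at most $P$ neurons. There are then at most $(CP)^{CP}$ choices of positions for the nonzero parameters. For each choice, the map from the parameters to $C^2(\bar\Omega)$ is Lipschitz with constant $T^C$. Consequently every subset of $\Net(P,T^\kappa)$ contains a $T^{-s-1}$-net for the $C^2$ norm with at most $e^{CP\Lambda}$ elements. Take such nets for the admissible $w$ and for the admissible $v$.

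Put $\mu=\min\{1,C_2P\Lambda/n\}$ with $C_2$ large. By Lemma \ref{lem:trunc} and a union bound, with probability at least $1-1/(2T)$, inequality \eqref{eq:low} holds for all functions $\phi$ arising from the two nets. Then \eqref{eq:product} proves the assertion for the elements of the nets. Passing to an arbitrary admissible pair adds at most $CT^{-2s-2}$, which is absorbed by $S_u(1)$ and $S_v(1)$. \qed

\section{Examples}

In this section $f=g=0$. Fix a cube $Q_0$ with $2Q_0\subset\Omega$. When $\Omega$ is the unit ball, we also require $Q_0\subset\{1/4<|x|<3/4\}$.

\subsection{Empty cells and norm estimates}

\begin{lemma}\label{lem:holes}
Let the sample be arbitrary.
\begin{enumerate}
\item[(a)] If $1\le J\le N$, there is a cube $Q\subset Q_0$ of side $\ell\asymp(J/N)^{1/d}$ that contains $J$ disjoint open cubes of side $h\asymp N^{-1/d}$, none of which contains a point $x^i$.
\item[(b)] If $1\le J\le N_b$, there are $J$ disjoint balls $B(\xi_j,h_b)$, with $\xi_j\in\pa\Omega$ and $h_b\asymp N_b^{-1/(d-1)}$, none of which contains a point $x_b^i$.
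\end{enumerate}
\end{lemma}

\begin{proof}
Divide $Q_0$ into $\lceil(N/J)^{1/d}\rceil^d$ equal cubes. One of them, $Q$, has at most $J$ sample points in its interior. Divide $Q$ into $\lceil(2J)^{1/d}\rceil^d$ equal cubes. At least $J$ of these are empty. For (b), place $2N_b$ disjoint balls along $\pa\Omega$.
\end{proof}

\begin{lemma}\label{lem:norms}
Let $e\in C^\infty(\bar\Omega)$.
\begin{enumerate}
\item[(a)] Suppose that $0<\theta\le1$ and $\|\Delta e\|_{C^{k+j}(\bar\Omega)}+\|e\|_{C^{s+j}(\pa\Omega)}\le a\theta^{-j}$ for $j=-1,0,1$. Then $\|e\|_{C^s(\bar\Omega)}\le Ca$.
\item[(b)] If $-\Delta e\ge0$ and $Q\subset Q_0$ is a cube of side $\ell$, then $\|e\|_{H^{1/2}(\Omega)}\ge c\,\ell^{(3-d)/2}\int_Q(-\Delta e)\,dx$.
\item[(c)] If $\Delta e=0$, then $\|e\|_{H^{1/2}(\Omega)}\ge c\|e\|_{L^2(\pa\Omega)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Interpolation of the data and the Schauder estimates \cite[Chapter 6]{GiT} give
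\[
\|e\|_{C^{s-1,1/2}}\le Ca\theta^{1/2},\qquad \|e\|_{C^{s,1/2}}\le Ca\theta^{-1/2}.
\]
The $C^s$ norm is bounded by a constant times the geometric mean of these two norms.

(b) Let $\varphi\ge0$ be a cutoff at scale $\ell$, equal to $1$ on $Q$ and supported in $2Q$. Then
\[
\int_Q(-\Delta e)\le-\int e\,\Delta\varphi\le C\|e\|_{H^{1/2}(\Omega)}\|\varphi\|_{H^{3/2}(\mathbb R^d)}\le C\ell^{(d-3)/2}\|e\|_{H^{1/2}(\Omega)} .
\]

(c) Let $-\Delta\rho=1$ in $\Omega$, with $\rho=0$ on $\pa\Omega$. By Hopf's lemma, $|\nabla\rho|\ge c$ on $\pa\Omega$. Green's identity gives
\[
\int_{\pa\Omega}e^2|\nabla\rho|=\int_\Omega e^2+2\int_\Omega\rho|\nabla e|^2 .
\]
Let $B_x$ be the ball centered at $x$ with radius $\frac12\operatorname{dist}(x,\pa\Omega)$. The interior gradient estimate for harmonic functions yields
\[
\rho(x)|\nabla e(x)|^2\le C\int_{B_x}\frac{|e(y)-e(x)|^2}{|x-y|^{d+1}}\,dy .
\]
The integral of the right side over $\Omega$ is at most $C\|e\|_{H^{1/2}(\Omega)}^2$.
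\end{proof}

\subsection{Networks of unrestricted size}
Fix a smooth function $\beta\ge0$ with $\beta(0)=1$, supported in $\{|x|<1/2\}$. Given $J$ disjoint cubes of side $h$, with centers $c_j$, inside a cube $Q\subset Q_0$ of side $\ell$, let
\[
r=c\,h^k\sum_j\beta\Big(\frac{x-c_j}h\Big),\qquad -\Delta e_{\rm in}=r\ \text{ in }\Omega,\qquad e_{\rm in}=0\ \text{ on }\pa\Omega.
\]
Given $J$ disjoint balls $B(\xi_j,h_b)$ centered on $\pa\Omega$, let $e_{\rm bd}$ be the harmonic function with boundary values $c\,h_b^s\sum_j\beta((x-\xi_j)/h_b)$.

For small $c$, Lemma \ref{lem:norms} shows that $\|e_{\rm in}\|_{C^s}$, $\|e_{\rm bd}\|_{C^s}$ and $\|r\|_{C^k}$ are at most $1/2$. It also gives the first two of the bounds
\begin{equation}\label{eq:smooth}
\|e_{\rm in}\|_{H^{1/2}}^2\ge cJ^2h^{2k+2d}\ell^{3-d},\qquad
\|e_{\rm bd}\|_{H^{1/2}}^2\ge cJh_b^{2s+d-1},\qquad
\|r\|_{L^2}^2\ge cJh^{2k+d}.
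\end{equation}
The third is immediate. Let $e$ be whichever of $e_{\rm in},e_{\rm bd}$ has the larger $H^{1/2}$ norm. If the cubes and balls miss the interior and boundary samples respectively, then $\mathcal M(e,r)=0$.

\subsubsection*{Proof of Theorem \ref{thm:lower}(ii) and (iii).}
For (ii), take $J=1$, $\ell=h=c(\log(1/\delta)/N)^{1/d}$ and $h_b=c(\log(1/\delta)/N_b)^{1/(d-1)}$. Fix the cube and the ball in advance. For small $c$, each is missed by the corresponding sample with probability at least $\sqrt\delta$. Since $2k+d+3=2s+d-1$, the bounds \eqref{eq:smooth} are those required. Now approximate $e$ and $r$ by networks in $C^s(\bar\Omega)$.

For (iii), apply Lemma \ref{lem:holes} with $J=N$ in part (a) and $J=N_b$ in part (b). Then \eqref{eq:smooth} gives $cS_u(\infty)$ and $cS_v(\infty)$. The conditions $\mathcal M=0$ define closed subspaces of $C^s(\bar\Omega)$ of finite codimension. A dense linear subspace meets such a subspace in a dense set. Hence the approximating networks can be chosen with $\mathcal M(w,v)=0$. \qed

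\subsection{Networks of prescribed size}
We now take $\Omega$ to be the unit ball and $T$ large. The aim is to spend only a power of $\Lambda$ parameters on each bump. Put $\alpha=(d-2)/2\ge1$ and
\[
\Phi_\theta(x)=\int_0^{\theta^{-2}}\lambda^{\alpha-1}e^{-\lambda|x|^2}\,d\lambda,\qquad
\Phi_0(x)=\int_0^\infty\lambda^{\alpha-1}e^{-\lambda|x|^2}\,d\lambda=\Gamma(\alpha)|x|^{2-d}.
\]
The Laplacian of the integrand is $-4\pa_\lambda(\lambda^{d/2}e^{-\lambda|x|^2})$. Therefore
\begin{equation}\label{eq:pot}
-\Delta\Phi_\theta=4\theta^{-d}e^{-|x|^2/\theta^2}.
\end{equation}
Proposition \ref{prop:net} realizes each translate of these potentials with $O(\Lambda^2)$ parameters. We build both examples from them.

\subsubsection*{The interior example}
Let $J=\min\{N,\lfloor P/\Lambda^4\rfloor\}$. Take the cubes of Lemma \ref{lem:holes}(a), with centers $c_j$, and put $\theta=h/\Lambda$ and $c_j^*=c_j/|c_j|^2$. For a small constant $a$, define
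\[
r=a\theta^k\sum_{j=1}^Je^{-|x-c_j|^2/\theta^2},\qquad
e_{\rm in}=\frac{a\theta^{k+d}}4\sum_{j=1}^J\Big[\Phi_\theta(x-c_j)-|c_j|^{2-d}\,\Phi_0(x-c_j^*)\Big].
\]
Since $4/3<|c_j^*|<4$, identity \eqref{eq:pot} gives $-\Delta e_{\rm in}=r$ in $\Omega$.

Outside its own cube, each Gaussian is at most $e^{-\Lambda^2/4}$. It is negligible there, together with its derivatives of order at most $k+1$. Hence $r$ is negligible at all points $x^i$, and $\|r\|_{C^j}\le Ca\theta^{k-j}$ for $j\le k+1$.

On the unit sphere, $|x-c_j|=|c_j|\,|x-c_j^*|$. So the $j$th bracket equals $(\Phi_\theta-\Phi_0)(x-c_j)$ there. Since $|x-c_j|\ge1/4$ and $\theta^{-2}\ge\Lambda^2$, the trace of $e_{\rm in}$ is negligible in $C^{s+1}(\pa\Omega)$.

By Lemma \ref{lem:norms}(a), we may fix $a$ so that $\|e_{\rm in}\|_{C^s}\le1/2$ and $\|r\|_{C^k}\le1/2$. Finally, $\int_Qr\ge cJ\theta^{k+d}$, and Lemma \ref{lem:norms}(b) gives
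\begin{equation}\label{eq:in}
\|e_{\rm in}\|_{H^{1/2}}^2\ge cJ^2\theta^{2k+2d}\ell^{3-d}\ge c\Lambda^{-2k-2d}N^{-\frac{2k}d}\Big(\frac JN\Big)^{1+\frac3d}.
\end{equation}
Direct integration also gives
\begin{equation}\label{eq:mult}
\|r\|_{L^2}^2\ge c\Lambda^{-2k-d}N^{-\frac{2k}d}\,\frac JN .
\end{equation}

\subsubsection*{The boundary example}
Here we need a harmonic function whose trace is negligible outside a small cap. A single pole decays too slowly, so we combine about $\Lambda$ poles on a radial line.

Let $J_b=\min\{N_b,\lfloor P/\Lambda^4\rfloor\}$, and take $J_b$ balls $B(\xi_j,h_b)$ from Lemma \ref{lem:holes}(b). Put $\theta=h_b/\Lambda$ and $K=\lceil\Lambda\rceil$. For $0\le i\le K$, define $\varrho_i>1$ by
\[
(\varrho_i-1)^2/\varrho_i=(i+1)\theta^2 .
\]
For large $T$ we have $1+1/T\le\varrho_i\le3$. For $|\xi|=1$, the function
\[
H_\xi(x)=\theta^{2\alpha}\sum_{i=0}^K(-1)^i\binom Ki\varrho_i^{\alpha}\,\Phi_0(x-\varrho_i\xi)
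\]
is harmonic in a neighborhood of $\bar\Omega$. On the unit sphere,
\[
|x-\varrho_i\xi|^2=\varrho_i\big((i+1)\theta^2+|x-\xi|^2\big).
\]
The binomial theorem therefore shows that the trace of $H_\xi$ is $F(|x-\xi|^2/\theta^2)$, where
\[
F(z)=\int_0^\infty\lambda^{\alpha-1}e^{-\lambda(1+z)}(1-e^{-\lambda})^K\,d\lambda>0.
\]

We need three estimates for $F$. First, $|F^{(j)}|\le C$ on $[0,\infty)$ for $j\le s+1$. Second, the inequality $1-e^{-\lambda}\le\lambda$ gives
\[
|F^{(j)}(z)|\le\Gamma(K+\alpha+j)\,z^{-(K+\alpha+j)}\le(2/\Lambda)^{\Lambda}\qquad\text{for }z\ge\Lambda^2,
\]
which is negligible. Third, integrating only over $\log K\le\lambda\le1+\log K$ gives $F(z)\ge cK^{-2}$ for $0\le z\le1$.

Now define
\[
e_{\rm bd}=a(\theta/\Lambda)^s\sum_{j=1}^{J_b}H_{\xi_j}.
\]
Outside $B(\xi_j,h_b)$ we have $|x-\xi_j|^2/\theta^2\ge\Lambda^2$. So the trace of $H_{\xi_j}$ is negligible there, together with its derivatives of order at most $s+1$. Inside this ball, its derivatives of order $l\le s+1$ are at most $C(\Lambda/\theta)^l$. Thus $e_{\rm bd}$ is negligible at all points $x_b^i$. Lemma \ref{lem:norms}(a), at scale $\theta/\Lambda$, gives $\|e_{\rm bd}\|_{C^s}\le1/2$ for small $a$. By Lemma \ref{lem:norms}(c) and the third estimate for $F$,
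\begin{equation}\label{eq:bd}
\|e_{\rm bd}\|_{H^{1/2}}^2\ge cJ_b(\theta/\Lambda)^{2s}K^{-4}\theta^{d-1}\ge c\Lambda^{-4s-d-3}N_b^{-\frac{2s}{d-1}}\frac{J_b}{N_b}.
\end{equation}

\subsubsection*{Proof of Theorem \ref{thm:lower}(i).}
Let $e$ be whichever of $e_{\rm in},e_{\rm bd}$ has the larger $H^{1/2}$ norm. We have shown that $\mathcal M(e,r)$ is negligible. Also
\[
\frac JN\ge\frac{\min\{1,P/N\}}{2\Lambda^4},
\]
and the same holds for $J_b/N_b$ with $N_b$ in place of $N$. So \eqref{eq:in}, \eqref{eq:mult} and \eqref{eq:bd} give the required lower bounds for $(e,r)$.

The function $e$ is a sum of at most $2J$ or $(K+1)J_b$ potentials. Their coefficients are at most $CT$, because $2^K\le2T$. By Proposition \ref{prop:net}, $e$ can be approximated in $C^s(\bar\Omega)$, to within any fixed negative power of $T$, by a network $w$ with at most $C\Lambda^3\cdot P/\Lambda^4\le P$ nonzero parameters of polynomial size. The same holds for $r$, which is a sum of $J$ Gaussians; call its approximation $v$. Take the errors to be at most $T^{-A-s-2}$. The pair $(w,v)$ is then admissible and satisfies $\mathcal M(w,v)\le T^{-A}$. The lower bounds persist after increasing $\gamma$. \qed

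\section{Concluding remarks}

For the Poisson equation in dimension $d\ge4$, and under bounds on the derivatives of the kind assumed in \cite{HL}, the sampling term in the duality gap estimate is governed by \eqref{eq:Su} and \eqref{eq:Sv}. Since Theorem \ref{thm:lower}(i) holds for every sample, no other placement of the points improves these rates on the ball by more than logarithms.

Several questions remain. The powers of $\Lambda$ in the two bounds do not match, and the examples of prescribed size use the geometry of the ball. These examples have a first hidden layer of width $3d$. For fully connected networks in which both hidden layers have width $W$, our results therefore place the sampling term between $S_u(W)$ and $S_u(W^2)$, up to logarithms. Finally, gradient descent--ascent may avoid the examples altogether. Proving this would require information about training beyond the size of the gap.

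\appendix
\section*{Appendix}

Part (a) below uses the finite difference construction of monomials from \cite{Pin,DLM}. Part (b) is a standard approximation by exponential sums; compare \cite{BM}.

\begin{prop}\label{prop:net}
Let $A\ge1$, and let $T$ be sufficiently large.
\begin{enumerate}
\item[(a)] Let $G=\sum_{j=1}^Ja_je^{-\lambda_j|x-c_j|^2}$, with $J\le T^2$, $\lambda_j\ge0$ and $|a_j|,\lambda_j,|c_j|\le T^A$. Then $G$ is within $T^{-A}$ in $C^s(\bar\Omega)$ of a network in $\Net(C_dJ,T^\kappa)$ with hidden widths $3d$ and $J$. Here $C_d$ depends only on $d$, and $\kappa$ only on $A,d,s$.
\item[(b)] Let $\Omega$ be the unit ball and $|x_0|\le4$. Suppose that either $1/T\le\theta\le1$, or $\theta=0$ and $|x_0|\ge1+1/T$. Then $\Phi_\theta(\cdot-x_0)$ is within $T^{-A}$ in $C^s(\bar\Omega)$ of a sum of at most $C\Lambda^2$ Gaussians centered at $x_0$, with rates at most $T^3$ and coefficients at most $T^{3d}$.
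\end{enumerate}
\end{prop}

\begin{proof}
(a) As $\varepsilon\to0$, the functions
\[
\frac{\tanh(\varepsilon y)}\varepsilon,\qquad
\frac{\tanh(1+\varepsilon y)+\tanh(1-\varepsilon y)-2\tanh1}{\varepsilon^2\tanh''(1)}
\]
approximate $y$ and $y^2$ with error $O(\varepsilon^2)$ in $C^s$ of any bounded interval. Apply them to each coordinate, using $3d$ neurons in the first layer. Each $\lambda_j|x-c_j|^2$ is then approximated by an affine combination $\zeta_j$ of these neurons, with error at most $T^C\varepsilon^2$.

In the second layer use the identity
\[
\frac1{2\varepsilon}\Big(1-\tanh\frac{\zeta+\log(1/\varepsilon)}2\Big)=\frac{e^{-\zeta}}{1+\varepsilon e^{-\zeta}}.
\]
The right side differs from $e^{-\zeta}$ by $O(\varepsilon)$ in $C^s([-1,\infty))$. By the chain rule, the total error is at most $T^C\varepsilon$. All parameters are at most $T^C\varepsilon^{-2}$, where the exponents depend only on $A,d,s$. Take $\varepsilon$ to be a sufficiently large negative power of $T$.

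(b) In the integral defining $\Phi_\theta$, the range $\lambda<T^{-A-1}$ contributes $O(T^{-A-1})$ in $C^s$. If $\theta=0$, the range $\lambda>T^3$ is negligible, since $|x-x_0|\ge1/T$. Divide what remains into $O(\Lambda)$ intervals $[b,b']$ with $b'\le2b$.

The integrand and its $x$-derivatives of order at most $s$ are holomorphic in $\operatorname{Re}\lambda>0$. They are bounded by $T^C$ on the disc $|\lambda-3b/2|\le b$. Their Taylor polynomials of degree $n$ at $3b/2$ therefore have error at most $T^C2^{-n}$ on $[b,b']$. The Gauss--Legendre rule with $n$ nodes has positive weights and integrates these polynomials exactly, so its error is also at most $T^C2^{-n}$. Taking $n$ to be a large multiple of $\Lambda$ completes the proof.
\end{proof}

\end{document}
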